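# Estimating the average matching size from $O(1/\varepsilon)$ random matchings

Claude

*Autonomous unpublished manuscript*

Schulman and Vazirani proved that the sample mean is the best estimator, in probability, of the location of a Gaussian. Their motivating example was the average size of a matching in a graph. We treat that example without the Gaussian approximation. For small $\varepsilon$ and $\delta$, we show that $\Theta(\varepsilon^{-1}\log(1/\delta))$ independent uniform matchings of an unknown simple graph, of any size, are necessary and sufficient to estimate this average with relative error $\varepsilon$ and failure probability $\delta$. The sample mean needs order $\varepsilon^{-2}$. On graphs with matching number $\nu\ge2$, the optimal worst case error from $n$ matchings has order $\min\{\nu/n,\sqrt{\nu/n}\}$.

An estimator that sees only the sizes of the matchings can save just a constant factor over the mean. In the limit $\varepsilon\to0$, followed by $\delta\to0$, this factor is exactly 8. Our bounds concern the number of samples, not the running time on an explicitly given graph.

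## 1. Introduction

The usual way to approximate an average over a large combinatorial family is to draw members of the family at random and report the sample mean. Schulman and Vazirani [15] asked whether a different estimator could manage with fewer samples. They judged an estimator by its probability of meeting a given tolerance on the worst input, and showed that on the translates of a Gaussian the mean is optimal at every tolerance.

Their interest in the Gaussian came from the average size $\mu(G)$ of a matching in a graph $G$. They showed that computing $\mu(G)$ is #**P**-hard, and that averaging the sizes of matchings produced by the sampler of Jerrum and Sinclair [9] gives a fully polynomial randomized approximation scheme (FPRAS). By a theorem of Godsil [6], the size of a random matching is nearly Gaussian when its variance is large. This suggests that the mean should be close to the best estimator of $\mu(G)$.

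We determine how far the suggestion holds. The mean has the optimal order of error as long as the number $n$ of samples is at most of the order of the matching number. Past that point its error continues to fall as $1/\sqrt n$, while the optimal error falls as $1/n$. The gain requires looking at the edges of the sampled matchings. From their sizes alone only a constant factor can be gained.

A small graph can simply be learned from its random matchings. Our bound, however, does not depend on the number of vertices or edges, and it holds even when most of the edges in each new sample have never been seen. The reason is that unseen edges carry little of the variance of the size, even when they carry most of the probability. This uses the structure of matchings. We show that for the average size of an independent set, order $\varepsilon^{-2}$ samples remain necessary.

## 2. The model and our results

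Graphs are finite and simple, with vertices labelled by integers. Isolated vertices play no role, so we identify a graph with its set of edges. Let $\phi(G)$ be the number of matchings of $G$, including the empty one, and let $\nu(G)$ be the *matching number*, the size of a largest matching. Let $M$ be a uniformly random matching, and write $\mu(G)$ and $\sigma^2(G)$ for the mean and variance of $|M|$. We omit $G$ when it is understood.

An *estimator* is a possibly randomized function of $n$ independent copies $M_1,\dots,M_n$ of $M$. It is told nothing else about $G$. A *size estimator* uses only $|M_1|,\dots,|M_n|$. An example is the mean, $T=\frac1n\sum|M_i|$.

Let $U=M_1\cup\dots\cup M_n$. Given $U$, the sample is uniform over the $n$-tuples of matchings with union $U$, whatever $G$ may be. Hence
$$S^*=E(T\mid U)$$
is an estimator.

**Theorem 1.** *For every graph $G$ and every $n\ge1$, the estimator $S^*$ is unbiased for $\mu(G)$, and*
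$$\operatorname{Var}S^*\le\min\left\{\frac{\sigma^2}{n},\ \frac{37\nu^2}{n^2}\right\}.$$
*In particular its standard deviation is at most $13\mu/n$.*

We will see that $\sigma^2\le\nu/2$. The next theorem therefore shows that both ranges of Theorem 1 are tight in the worst case, up to constants.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\nu\ge2$, every $n\ge1$ and every estimator $S$, some graph $G$ with matching number $\nu$ satisfies*
$$P\left(|S-\mu(G)|\ge c\min\left\{\frac\nu n,\sqrt{\frac\nu n}\right\}\right)>\frac14 .$$

**Theorem 3.** *Let $0<\varepsilon\le1/256$ and $0<\delta\le1/4$. The least $n$ for which some estimator satisfies $P(|S-\mu|\le\varepsilon\mu)\ge1-\delta$ on every graph is $\Theta(\varepsilon^{-1}\log(1/\delta))$. This order is attained by a randomized estimator that runs in time polynomial in the length of its input.*

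For size estimators we can give constants. We use the quality measure of [15], with relative error. Fix $k\ge1$ and put
$$Q_S^\varepsilon=\inf_{G:\ \nu(G)\ge k}P\big(|S-\mu(G)|\le\varepsilon\mu(G)\big).$$
Let $\mathcal N$ be the standard normal distribution function.

**Theorem 4.** *Fix $k\ge1$ and $t>0$. Put $j=\max\{2,k-1\}$ and $\gamma=(j+2)^2/j$. Let $n\to\infty$ with $\varepsilon=t/\sqrt n$.*

*(a) The mean satisfies $\lim\,(1-Q_T^\varepsilon)=2\mathcal N(-t\sqrt k)$.*

*(b) There are size estimators $S_n$, not depending on $k$ or $t$, with $\limsup\,(1-Q_{S_n}^\varepsilon)\le2\mathcal N(-t\sqrt\gamma)$.*

*(c) All size estimators $S_n$ satisfy $\liminf\,(1-Q_{S_n}^\varepsilon)\ge\frac{2j}{2j+1}\cdot2\mathcal N(-t\sqrt\gamma)$.*

The case $k=1$ covers all graphs with an edge, and there $\gamma=8$. Fix $\delta\le1/4$ and define $z_\delta$ by $2\mathcal N(-z_\delta)=\delta$. As $\varepsilon\to0$, the mean needs asymptotically $z_\delta^2/\varepsilon^2$ samples to reach failure probability $\delta$. The best size estimator needs asymptotically between $z_{5\delta/4}^2/(8\varepsilon^2)$ and $z_\delta^2/(8\varepsilon^2)$. The saving lies between 8 and 10.5 when $\delta=1/4$, and tends to 8 as $\delta\to0$.

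On the other hand, $\gamma/k\to1$ as $k\to\infty$. For size estimators on graphs with large matching number, the Gaussian picture of [15] is thus accurate.

### General purpose estimators

For a bounded random variable about which nothing else is known, order $\varepsilon^{-2}\log(1/\delta)$ samples are necessary [3]. Dagum, Karp, Luby and Ross [5] adapt the number of samples to the variable. Catoni [4], and Lee and Valiant [12], attain the Gaussian leading constant at high confidence assuming only finite variance. For matching sizes, all these guarantees are quadratic in $1/\varepsilon$ in the worst case. Later work on $\mu(G)$ itself has treated exact computation [16] and extremal values [1]. We know of no earlier subquadratic bound that holds uniformly over graphs, and of no lower bound for the distributions that graphs actually produce.

### Sufficiency and missing mass

The passage from $T$ to $S^*$ is the construction of Rao, Blackwell, Lehmann and Scheffé [13]. Its closest precedent is the estimation of an unknown support, where rates faster than $1/\sqrt n$ are familiar. In the work of Baldin and Reiß [2], for instance, the convex hull plays the part of $U$. Our analysis uses half of the sample to build a statistic of low variance for the other half, as in the method of control functionals [14]. It also uses the expected mass of unseen items, which goes back to Good [7]. The new step in the upper bound is Lemma 6, which makes the estimate independent of the size of the graph.

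## 3. The effect of deleting a vertex

This section collects standard consequences of the Heilmann–Lieb theorem. Estimates of this kind are developed much further by Kahn and Kim [11] and by Kahn [10].

Let $G$ have $N$ vertices and $\phi_i$ matchings of size $i$. Heilmann and Lieb [8] proved that $\sum_i(-1)^i\phi_ix^{N-2i}$ has only real zeros $\theta_1\ge\dots\ge\theta_N$, and that the zeros $\theta_i'$ for $G-v$ satisfy $\theta_i\ge\theta_i'\ge\theta_{i+1}$. The zeros are symmetric about 0, so
$$\sum_i\phi_ix^i=\prod_{\theta_i>0}(1+\theta_i^2x).$$
Thus $|M|$ is distributed as a sum of independent Bernoulli variables with means $\theta_i^2/(1+\theta_i^2)$, one for each positive zero. By interlacing,
$$d_v(G):=\mu(G)-\mu(G-v)\ge0 .$$

Call a vertex *free* if $M$ does not cover it. Let $p_v(G)=\phi(G-v)/\phi(G)$ be the probability that $v$ is free. For an edge $uv$, let
$$p_{uv}(G)=P(uv\in M)=p_v(G)\,p_u(G-v).\tag{1}$$
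Classifying matchings by the edge they use at $v$, if any, gives
$$\frac1{p_v}=1+\sum_{u\sim v}p_u(G-v),\tag{2}$$
$$1-d_v=p_v+\sum_{u\sim v}p_{uv}\,d_u(G-v).\tag{3}$$
The covariance of $|M|$ with the indicator that $v$ is covered is $p_vd_v$. These indicators sum to $2|M|$, so
$$\sum_vp_vd_v=2\sigma^2.\tag{4}$$

**Lemma 5.** *For every graph and every vertex $v$:*

*(a) $0\le d_v\le1-p_v$;*

*(b) $\nu\le2\mu$ and $2\sigma^2\le\mu$;*

*(c) $\deg(v)\,(1-d_v)\le4\nu$.*

**Proof.** Part (a) follows from (3), since the terms in the sum are nonnegative.

For an edge $uv$, both ends are free with probability $p_{uv}$, and both are covered with probability at least $p_{uv}$. Hence $p_u+p_v\le1$. Summing over a largest matching gives $2\mu=\sum_v(1-p_v)\ge\nu$. By (4) and (a),
$$2\sigma^2\le\sum_vp_v(1-p_v)=\sum_{uv\in G}p_{uv}(p_u+p_v)\le\mu .$$

For (c) we may assume $\nu\ge1$. Use (1) and (3), and apply (4) and (b) to $G-v$. This gives
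$$1-d_v\le p_v\big(1+2\sigma^2(G-v)\big)\le2\nu p_v .$$
A matching covers at most $2\nu$ vertices, so (2) gives $\deg(v)\le1/p_v+2\nu$. Multiplying by $1-d_v$ proves (c). ∎

## 4. An estimator with relative error $O(1/n)$

**Proof of Theorem 1.** We first construct another unbiased estimator whose variance is easier to bound, and then compare $S^*$ with it.

For a set of edges $A$, let $V(A)$ be the set of their endpoints. For $H\subseteq G$ define
$$f_H(M)=|M\setminus H|+\mu\big(H-V(M\setminus H)\big).$$
This can be evaluated from $H$ and $M$ without knowing $G$. Given $M\setminus H$, the rest of $M$ is a uniform matching of $H-V(M\setminus H)$. Therefore $f_H(M)=E(|M|\mid M\setminus H)$, and its mean is $\mu(G)$ for every $H\subseteq G$.

**Lemma 6.** *There are numbers $a_e\ge0$, $e\in G$, with $\sum_ea_e\le22\nu^2$, such that for every $H\subseteq G$,*
$$\operatorname{Var}f_H(M)\le\sum_{e\in G\setminus H}a_e\,p_e .$$

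**Proof.** Let $v_1,\dots,v_{2\nu}$ be the vertices of a largest matching. Every edge meets one of them. Let $A_i$ be the set of edges of $M\setminus H$ that meet $\{v_1,\dots,v_i\}$. Then $E(|M|\mid A_i)$ is a martingale that starts at $\mu$ and ends at $f_H(M)$. We bound the variance of each step.

Fix $i$, write $v=v_i$, and condition on $A_{i-1}=A$. If $v\in V(A)$, the step is zero. Otherwise, let $G'$ be obtained from $G$ by deleting the vertices in $V(A)$ and all edges outside $H$ that meet $\{v_1,\dots,v_{i-1}\}$. Then $M\setminus A$ is a uniform matching of $G'$. In passing to $G'$, the vertex $v$ loses at most $i-1+|A|\le3\nu$ neighbors. Lemma 5(c), applied to $G'$, therefore gives
$$1-d_v(G')\le\frac{7\nu}{\deg_G(v)}.\tag{5}$$

The step has the same conditional variance as
$$Y=|A|+1+\mu(G'-v)-E(|M|\mid A_i),$$
whose conditional mean is $1-d_v(G')$. Let $B$ be the event $A_i\ne A$, and let $b$ be its conditional probability.

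On $B$ we have $A_i=A\cup\{uv\}$ for some $uv\in G'\setminus H$, and then $Y=d_u(G'-v)$. Off $B$, the variable $Y$ takes the single value $y=1-d_v(G'')$, where $G''$ is $G'$ without the edges at $v$ that lie outside $H$. In both cases $0\le Y\le1$.

The variables $Y1_B$ and $Y1_{B^c}$ are nonnegative and have product zero, so their covariance is nonpositive. Also $(1-b)y\le1-d_v(G')$. Hence
$$\begin{aligned}\operatorname{Var}(Y\mid A_{i-1}=A)&\le E(Y1_B\mid A_{i-1}=A)+b(1-b)y^2\\&\le\sum_{u:\ uv\in G'\setminus H}p_{uv}(G')\,d_u(G'-v)+b\big(1-d_v(G')\big).\end{aligned}\tag{6}$$

We now average over $A$, counting absent terms as zero. By (5), the last term of (6) averages to at most
$$\frac{7\nu}{\deg_G(v)}\sum_{u:\ uv\in G\setminus H}p_{uv}(G).$$
The term of the sum in (6) indexed by $u$ has two upper bounds, by (1) and Lemma 5(a). One is $p_{uv}(G')$, the conditional probability that $uv\in M$. The other is $p_v(G')(1-p_u(G'-v))$, the conditional probability that $v$ is free and $u$ is covered. With $x=p_u(G-v)$, this term therefore averages to at most
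$$p_v(G)\min\{x,1-x\}\le2p_v(G)\,x(1-x)=2(1-x)\,p_{uv}(G).$$
Thus the variance of the step is at most $\sum_{u:\,uv\in G\setminus H}a(v,u)\,p_{uv}(G)$, where
$$a(v,u)=2\big(1-p_u(G-v)\big)+\frac{7\nu}{\deg_G(v)} .$$
These numbers do not depend on $H$, and
$$\sum_{u\sim v}a(v,u)\le4\mu(G-v)+7\nu\le11\nu .$$
Let $a_e$ be the sum of $a(v_i,u)$ over the one or two ways of writing $e=v_iu$. Adding the variances of the $2\nu$ steps proves the lemma. ∎

Let $m=\lfloor n/2\rfloor$ and $H=M_1\cup\dots\cup M_m$, and set
$$S'=\frac1{n-m}\sum_{i>m}f_H(M_i).$$
Given $H$, the terms are independent with mean $\mu$, so $S'$ is unbiased. An edge $e$ lies outside $H$ with probability $(1-p_e)^m$. For $n\ge2$ we have $p(1-p)^m\le1/(\mathrm em)$ and $m(n-m)\ge2n^2/9$. Lemma 6 now gives
$$\operatorname{Var}S'\le\frac1{n-m}\sum_ea_ep_e(1-p_e)^m\le\frac{22\nu^2}{\mathrm e\,m(n-m)}\le\frac{37\nu^2}{n^2}\le\frac{148\mu^2}{n^2}.\tag{7}$$
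For $n=1$ we have $S'=|M_1|$, and the last two bounds hold by Lemma 5(b).

Finally, $g(U)=S^*-E(S'\mid U)$ is a function of $U$ that does not depend on $G$ and has mean zero for every $G$, including the graph with no edges. We claim that $g=0$. If not, choose an inclusion-minimal union $W$ of $n$ matchings with $g(W)\ne0$, and sample from $G=W$. The mean of $g(U)$ is then $g(W)P(U=W)\ne0$, a contradiction.

So $S^*$ is a conditional expectation of both $T$ and $S'$, and its variance is at most that of either. ∎

## 5. Optimality of the rate

We use graphs in which a few vertices carry many leaves. An edge between two such vertices is rarely sampled, but when it is, it typically displaces two edges that go to leaves. We hide a random set of such edges.

**Proof of Theorem 2.** Put
$$D=\lceil64\sqrt n\rceil,\qquad w=D^{-2},\qquad h=\min\{\nu,2n\}.$$
Then $1/4225\le nw\le1/4096$ and $hw\le1/2048$. Take $\nu$ vertices, called *hubs*, and attach $D-1$ private leaves to each. On the hubs place $\lfloor\nu/h\rfloor$ disjoint cliques of order $h$. Call the result $G_0$, and call the edges of the cliques *links*. The number $L$ of links is at least $\nu h/8$. Deleting links leaves the matching number equal to $\nu$.

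Let $\mathcal C$ be the class of graphs obtained from $G_0$ by deleting hubs and links. For a hub $v$ of $G\in\mathcal C$, equation (2) reads
$$\frac1{p_v(G)}=D+\sum_{\text{hubs }u\sim v}p_u(G-v).\tag{8}$$
Hence $1/(D(1+hw))\le p_v\le1/D$. By (1), every link $e$ of $G$ has $w/2\le p_e\le w$.

**Lemma 7.** *Let $G\in\mathcal C$, and let $e$ be a link of $G$.*

*(a) We have $\mu(G-e)-\mu(G)\ge w/4$ and $\phi(G)\le(1+w)\phi(G-e)$.*

*(b) If $f\ne e$ is a link of $G$, then*
$$\frac{\phi(G)\,\phi(G-e-f)}{\phi(G-e)\,\phi(G-f)}\le1+8w^3,$$
*and the ratio equals 1 if $e$ and $f$ come from different cliques.*

**Proof.** The leaves of a hub $v$ are isolated once $v$ is deleted, so they contribute nothing to the sum in (3). Thus $1-d_v\le1/D+hw\le1/4$ for every hub of every graph in $\mathcal C$. Conditioning on whether $e=uv$ lies in $M$ gives
$$\mu(G-e)-\mu(G)=p_e\big(d_u(G-e)+d_v(G-u)-1\big)\ge w/4 .$$
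Also, $\phi(G)/\phi(G-e)-1$ is the probability that $u$ and $v$ are both free in $G-e$, which is at most $w$. This proves (a).

For (b), we first show that distinct hubs $u,v$ of any $G\in\mathcal C$ satisfy
$$|p_u(G)-p_u(G-v)|\le2D^{-3}.\tag{9}$$
Use induction on the number of hubs, and compare the expressions (8) for $1/p_u(G)$ and $1/p_u(G-v)$. The first may have an extra term for $v$, which is at most $1/D$. The other terms, fewer than $h$ in number, differ by at most $2D^{-3}$ each, by the inductive hypothesis for $G-u$. So the reciprocals differ by at most $2/D$. Both probabilities are at most $1/D$, and (9) follows.

In a uniform matching of $G-e-f$, let $x$ be the probability that both ends of $e$ are free, and define $y$ likewise for $f$. Let $z$ be the probability that all four ends are free if $e$ and $f$ are disjoint, and let $z=0$ otherwise. The ratio in (b) is
$$\frac{1+x+y+z}{(1+x)(1+y)}\le1+\max\{0,z-xy\}.$$
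Links from different cliques lie in different components, and then $z=xy$. If $e$ and $f$ meet, the ratio is at most 1.

If they are disjoint, then $z=xy'$, where $y'$ is the value of $y$ after the two ends of $e$ are deleted. As in (1), each of $y,y'$ is a product of two probabilities that a hub is free. Each factor is at most $1/D$, and by (9) corresponding factors differ by at most $4D^{-3}$. Hence $|y'-y|\le8w^2$. Since $x\le w$, we get $z-xy\le8w^3$. ∎

Let $R$ contain each link independently with probability $\rho=\min\{1,5/\sqrt L\}$. Then
$$P\big(|R|<\sqrt L\big)\le1/16.\tag{10}$$
This is clear if $\rho=1$. Otherwise $\sqrt L>5$, and Chebyshev's inequality gives the bound $5/(16\sqrt L)$.

Let $P_0$ be the law of $n$ samples from $G_0$. Let $P_1$ be the law obtained by choosing $R$ and then taking $n$ samples from $G_0-R$. We show that these laws are close.

Write $\ell(R)=\log\phi(G_0-R)$. Relative to $G_0$, one sample from $G_0-R$ has likelihood ratio $\exp(\ell(\emptyset)-\ell(R))$ on matchings that avoid $R$, and 0 on the others. So, with $R'$ an independent copy of $R$,
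$$E_{P_0}\left(\frac{dP_1}{dP_0}\right)^2=E\exp(n\Gamma),\qquad\Gamma=\ell(\emptyset)+\ell(R\cup R')-\ell(R)-\ell(R').$$
Split $\Gamma$ as
$$\big[\ell(\emptyset)+\ell(R\cup R')-\ell(R\setminus R')-\ell(R')\big]+\big[\ell(R\setminus R')-\ell(R)\big].$$
The first bracket telescopes into logarithms of ratios of the form in Lemma 7(b), one for each pair $(e,f)\in(R\setminus R')\times R'$. The second is at most $w|R\cap R'|$, by Lemma 7(a). Therefore
$$n\Gamma\le\sum_{e\in R}\sum_{f\in R'}\kappa_{ef},$$
where $\kappa_{ee}=nw$, $\kappa_{ef}=8nw^3$ for distinct links of the same clique, and $\kappa_{ef}=0$ otherwise. Every row and column of this matrix has sum at most $nw(1+4h^2w^2)\le\kappa:=1/2048$.

For $0\le a\le1$ we have $1+\rho(\mathrm e^a-1)\le\exp(2\rho a)$. Averaging first over $R$ and then over $R'$ yields
$$E\exp(n\Gamma)\le E\exp(2\rho\kappa|R'|)\le\exp(4\rho^2\kappa L)\le\exp(100\kappa)<1+\tfrac1{16}.$$
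By the Cauchy–Schwarz inequality, $P_0$ and $P_1$ are within $1/8$ in total variation.

Put $\Delta=w\sqrt L/8$. Suppose that on every graph $G_0-R$, the estimator $S$ has error less than $\Delta$ with probability at least $3/4$. The event $S<\mu(G_0)+\Delta$ then has probability at least $3/4$ under $P_0$. By Lemma 7(a), $\mu(G_0-R)\ge\mu(G_0)+2\Delta$ whenever $|R|\ge\sqrt L$. So by (10) the same event has probability at most $1/4+1/16$ under $P_1$. This is a contradiction. Since $\Delta\ge10^{-5}\sqrt{\nu h}/n$, the theorem holds with $c=10^{-5}$. ∎

**Proof of Theorem 3.** For the upper bound, apply $S'$ to $\lceil52/\varepsilon\rceil$ samples. By (7) and Chebyshev's inequality, its error exceeds $\varepsilon\mu/2$ with probability at most $1/4$.

Evaluating $S'$ requires the average matching sizes of explicitly known subgraphs of $H$, each of which is at most $\nu\le2\mu$. Approximate them by the FPRAS of [15, Theorem 9], with relative error $\varepsilon/4$ and total failure probability $1/20$. The result is within $\varepsilon\mu$ of $\mu$ with probability at least $7/10$. The median of $O(\log(1/\delta))$ independent repetitions fails with probability at most $\delta$.

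For the lower bound, let $D=\lfloor(16\varepsilon)^{-1/2}\rfloor\ge4$. Let $G_1$ consist of two stars with $D-1$ leaves each, and let $G_2$ be $G_1$ with the centers joined. Then $\phi(G_1)=D^2$, and $G_2$ has one further matching, of size 1. So
$$\mu(G_1)-\mu(G_2)=\frac{1-2/D}{D^2+1}>\frac1{4D^2}\ge4\varepsilon .$$
Both averages are below 2, so no answer is correct for both graphs.

With probability $(1+D^{-2})^{-n}$, a sample from $G_2$ misses the extra matching, and it is then distributed as a sample from $G_1$. Hence $\delta\ge(1+D^{-2})^{-n}(1-\delta)$, which gives
$$n\ge D^2\log\frac{1-\delta}\delta\ge\frac{\log(1/\delta)}{50\,\varepsilon}.\qquad∎$$

**Remark 8.** The analogue of Theorem 3 for independent sets is false. Take disjoint cliques $A,B,C$ with $|A|=|C|=a$, and join $B$ completely to $A$ and to $C$. For $q\in[1/3,1/2]$, let $B$ be a random subset of size $\lfloor a^2(1-q)/q\rfloor$ of a fixed set of $2a^2$ labels. Keep $n$ fixed and let $a\to\infty$. The average size of an independent set tends to $1+q$.

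With probability tending to 1, every sample is a pair from $A\times C$ or a single vertex of $B$, and no vertex of $B$ is repeated. The labels seen from $B$ are then uniformly random distinct labels. So the sample can be simulated, with vanishing error in total variation, from $n$ tosses of a coin of unknown bias $q$. For small $\varepsilon$, relative error $\varepsilon$ with probability $3/4$ therefore requires $\Omega(\varepsilon^{-2})$ samples.

## 6. Estimators that see only the sizes

**Proof of Theorem 4.** We begin with the behavior of the mean along a sequence of graphs.

**Observation 9.** *Let $G_n$ be graphs with at least one edge, and suppose that $\limsup\sigma^2(G_n)/\mu(G_n)^2\le1/\beta$, where $\beta>0$. Then the mean of $n$ samples from $G_n$ satisfies*
$$\limsup P\big(|T-\mu|>t\mu/\sqrt n\big)\le2\mathcal N(-t\sqrt\beta).$$

Indeed, we may pass to a subsequence on which $\sigma/\mu$ converges. If the limit is 0, Chebyshev's inequality applies. Otherwise $n\sigma^2\to\infty$, because $\mu\ge1/2$. Since $nT$ is distributed as a sum of independent Bernoulli variables, Lindeberg's central limit theorem applies.

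*Part (a).* Lemma 5(b) gives $\sigma^2/\mu^2\le1/(2\mu)\le1/k$. Equality holds for $k$ disjoint edges. Observation 9 gives the upper bound, and the central limit theorem for that graph gives the lower bound.

*Part (b).* The ratio $\sigma^2/\mu^2$ is smaller for graphs with many matchings.

**Lemma 10.** *If $\nu(G_n)\ge k$ and $\phi(G_n)\to\infty$, then $\limsup\sigma^2(G_n)/\mu(G_n)^2\le1/\gamma$.*

**Proof.** Since $\sigma^2/\mu^2\le1/\nu$, we may pass to a subsequence on which $\nu$ is bounded. The maximum degree $D$ then tends to infinity, because there are at most $2\nu D$ edges. Let $v$ have degree $D$.

Each matching of $G_n-v$ extends in one way that leaves $v$ free, and in between $D-2\nu$ and $D$ ways that cover $v$. So the law of $|M|-1$ is within $o(1)$, in total variation, of the law of the matching size in $G_n-v$. These variables are uniformly bounded. With $a=\mu(G_n-v)$, Lemma 5(b) gives
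$$\frac{\sigma^2(G_n)}{\mu(G_n)^2}\le\frac{a}{2(1+a)^2}+o(1),\qquad a\ge\frac{k-1}2 .$$
On this range the function of $a$ is largest at $a=j/2$, where it equals $1/\gamma$. ∎

On graphs with few matchings we can round, since $\mu$ is a multiple of $1/\phi$ and size 0 occurs with probability $1/\phi$. Let $\pi$ be the fraction of samples of size 0. If $\pi<n^{-1/5}$, let $S_n=T$. Otherwise let $\hat\phi$ be an integer nearest to $1/\pi$, and let $S_n$ be a multiple of $1/\hat\phi$ nearest to $T$.

Consider any sequence $G_n$ with $\nu(G_n)\ge k$. Each of the following statements holds with probability tending to 1. First, $|\pi-1/\phi|\le n^{-0.45}$. So if $\phi>2n^{1/5}$, no rounding takes place. If $\phi\le2n^{1/5}$, then $|1/\pi-\phi|=O(n^{-0.05})$. In that case also $|T-\mu|\le n^{-0.45}$, because $\sigma^2\le\nu\le\log_2\phi$. Rounding, if it takes place, then returns exactly $\mu$.

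Thus $P(S_n\in\{T,\mu\})\to1$. Along a subsequence with $\phi$ bounded, rounding does take place and $P(S_n=\mu)\to1$. Along a subsequence with $\phi\to\infty$, Lemma 10 and Observation 9 bound the limiting failure probability by $2\mathcal N(-t\sqrt\gamma)$. The sequence was arbitrary, so (b) follows.

*Part (c).* Fix $b>4t(j+2)$ and put $D=\lceil\sqrt n/b\rceil$, with $n$ large. For $0\le r\le2j$, form $F_r$ from $j$ disjoint edges by adding a vertex adjacent to $r$ of their endpoints and to $D-r$ new leaves. Its matching number is $j+1\ge k$. Its matchings are enumerated by size by
$$(1+x)^j+(D-r)\,x(1+x)^j+r\,x(1+x)^{j-1}.$$
Hence the law $q_r$ of its matching size satisfies $q_r(0)=2^{-j}/(D+1-r/2)$ and
$$q_r(i+1)=\frac{\binom ji(D-ri/j)+\binom j{i+1}}{2^j(D+1-r/2)},\qquad0\le i\le j .$$
This is within $O(1/D)$ of the law of $1+\mathrm{Bin}(j,1/2)$.

For $r<2j$, write $q_{r+1}/q_r=1+\xi$. Then $\xi(0)=O(1/D)$ and
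$$\xi(i+1)=-\frac{i-j/2}{jD}+O(D^{-2}).$$
Under $q_r$ we have $E\xi=0$ and $nE\xi^2\to s^2:=b^2/(4j)$. Moreover,
$$\mu(F_r)-\mu(F_{r+1})=\frac1{4D}+O(D^{-2}),\qquad\mu(F_r)\to\frac{j+2}2.\tag{11}$$

Let $P_r$ refer to $n$ independent sizes from $F_r$. Since $\max|\xi|=O(n^{-1/2})$, the log likelihood ratio $\sum\log(1+\xi)$ converges under $P_r$ to a normal variable $Z$ with mean $-s^2/2$ and variance $s^2$. The least possible sum of the two error probabilities in testing $P_r$ against $P_{r+1}$ therefore converges to
$$E\min\{1,\mathrm e^Z\}=2\mathcal N(-s/2).$$

By (11) and the choice of $b$, the intervals $[(1-\varepsilon)\mu(F_r),(1+\varepsilon)\mu(F_r)]$ are disjoint for large $n$, and they move to the left as $r$ increases. Choose $c_r$ strictly between intervals $r$ and $r+1$. The failure probabilities of a size estimator $S_n$ on $F_0,\dots,F_{2j}$ add up to at least
$$\sum_{r=0}^{2j-1}\big[P_r(S_n\le c_r)+P_{r+1}(S_n>c_r)\big]\ge2j\cdot2\mathcal N(-s/2)-o(1).$$
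The largest of these $2j+1$ failure probabilities is at least their average. As $b$ decreases to $4t(j+2)$, the quantity $s/2$ decreases to $t\sqrt\gamma$. This proves (c). ∎

## 7. Discussion

The main question left open is whether the saving in samples can be turned into a saving in time. Our polynomial time estimator does its own sampling on the part of the graph that it has seen, so it gives no speedup when $G$ is given explicitly. We do not know whether $\mu(G)$ can be approximated on all graphs in time $\mathrm{poly}(|G|)\,\varepsilon^{-\alpha}$ for some $\alpha<2$. Nor do we know whether $S^*$ itself can be approximated efficiently.

Theorem 3 and Remark 8 give the exponents 1 and 2 for two closely related families. It would be interesting to characterize the hereditary graph classes on which the average size of an independent set can be estimated from $O(1/\varepsilon)$ samples, and to know whether intermediate exponents occur.

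For size estimators, Theorem 4 leaves a factor of at most $5/4$ in the limiting failure probability. We have not determined the exact value.
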